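\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{The Query Complexity of Sampling under Strong Dissipativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many oracle queries are needed to sample from $\nu_*\propto e^{-f}$ on $\R^d$ when $\nabla f$ is $L$-Lipschitz and strongly dissipative with modulus $m$ and defect $b$. If $\kappa=L/m$ exceeds an absolute constant, the answer is $\exp\Theta(d\log(1+b/d))$, up to a factor polynomial in $d$, $b$ and $\log\kappa$. We find the sharp exponent at both ends of the range. It is $b/2-\Theta(b^2/d+b/\sqrt\kappa)$ for $b\le d$. It is $d\log\frac{b/d}{\log(b/d)}+o(d)$ when $b/d\to\infty$ and $\kappa\ge b/d$. The lower bounds apply to all randomized algorithms at constant total variation error. The upper bounds hold in Chi-squared and R\'enyi divergence, need no warm start, and are polylogarithmic in the accuracy. They follow from a Poincar\'e inequality for a flat-histogram reweighting of the target. As a consequence, for large $\kappa$ the worst-case relaxation time of the Langevin diffusion has the optimal exponent when $b=o(d)$, and can be beaten by an exponential factor when $b=\Omega(d)$.
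\end{abstract}

\section{Introduction}

Our subject is sampling from a density $\nu_*\propto e^{-f}$ on $\R^d$ whose potential satisfies, for all $x,y$,
\begin{equation}\label{eq:sd}
\norm{\nabla f(x)-\nabla f(y)}\le L\norm{x-y},\qquad
\ip{x-y,\nabla f(x)-\nabla f(y)}\ge m\norm{x-y}^2-b .
\end{equation}
The second condition is \emph{strong dissipativity}. The defect $b$ measures how far $f$ is from being strongly convex. We measure the error of an output law $\rho$ by
\[
R_\alpha(\rho|\nu_*)=\frac1{\alpha-1}\log\int\Big(\frac{\rho}{\nu_*}\Big)^{\alpha}d\nu_*,
\qquad \chi^2(\rho|\nu_*)=e^{R_2(\rho|\nu_*)}-1 .
\]

Erdogdu, Hosseinzadeh and Zhang \cite{EHZ} showed that, under \eqref{eq:sd}, Langevin Monte Carlo (LMC) reaches error $\epsilon$ in these divergences in $\widetilde O(\lambda^2L^4m^{-2}(b+d)/\epsilon)$ steps, where $\lambda$ is the log-Sobolev constant of $\nu_*$. The main cost of non-convexity is hidden in $\lambda$, and their general bound on it can be exponential in $\kappa(b+d)$, where $\kappa=L/m$. Inserting \eqref{eq:sd} into the reflection coupling estimate of \cite{Ebe} gives a relaxation time with the smaller exponential factor $(1+\kappa)^{b/8}$.

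These estimates concern one particular dynamics. They do not say how much of the cost belongs to the sampling problem itself. We answer this question in terms of
\[
t=\frac bd\qquad\text{and}\qquad \Lambda=\frac{t}{\log(1+t)} .
\]
The following summary assumes that $\kappa$ exceeds an absolute constant, and omits factors polynomial in $d$, $b$ and $\log\kappa$.

\begin{itemize}
\item The query complexity is $\exp\Theta(d\log(1+t))$. In particular, it is bounded by a quantity that depends on the condition number only through a fixed power of $\log\kappa$.
\item For $b\le d$, it is $\exp(b/2-\Theta(b^2/d+b/\sqrt\kappa))$.
\item For $b\ge d$, it is $\min\{\Lambda,\sqrt{\kappa\Lambda}\}^d$ up to a factor $e^{O(d)}$. When $t$ and $\kappa/\Lambda$ tend to infinity, it is $((1+o(1))\Lambda)^d$.
\item One algorithm attains all these upper bounds, in R\'enyi divergence of any fixed order and with polylogarithmic dependence on $1/\epsilon$.
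\end{itemize}

The algorithm has two phases. The first rounds the target with cutting planes. The second runs a Metropolis walk on a reweighted target that gives comparable mass to all relevant energy levels. Section~\ref{sec:motive} motivates this reweighting and states the lemmas for both phases. Section~\ref{sec:main} contains the main results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:con} lists what remains open. Most proofs are in the appendices.

\medskip\noindent\textbf{Related work.}
Langevin dynamics for potentials that are convex at large distances is analyzed in \cite{Ebe,CCA,Ma}. The R\'enyi guarantee of \cite{EHZ} was extended in \cite{CEL}, and the proximal sampler has cost linear in the isoperimetric constant \cite{CCSW}. All these guarantees carry the worst-case relaxation time of the diffusion. For $b=0$, sharp Wasserstein rates for LMC are now known \cite{PW}, and the query complexity at $\kappa=2$ is $d^{o(1)}$ \cite{OAI}.

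For smooth targets with second moment at most $M$, He and Zhang \cite{HZ} proved that the query complexity is $(LM/(d\epsilon))^{\Theta(d)}$. Chak \cite{Chak} proved exponential lower bounds under ordinary dissipativity, and under strong convexity outside a ball of radius of order $\sqrt d$. These are the closest earlier complexity results. They do not identify the dependence on $b$, and in the first one the smoothness constant is raised to a power of order $d$. Samplers for nearly log-concave densities \cite{AK,BLNR} have cost exponential in the uniform distance from $f$ to a convex function. Combined with Lemma~\ref{lem:seg}(a) below, they give a factor $(1+\kappa)^{O(b)}$.

Several of our tools are borrowed. Flattening the energy histogram is the idea behind multicanonical sampling \cite{BN,WL}, and our adaptive mixture of levels is a softened form of diffusive nested sampling \cite{BPC}. The rounding is the shallow-cut ellipsoid method \cite{GLS}. The Poincar\'e inequality uses displacement interpolation \cite{McC} and Maz'ya's truncation argument \cite{Maz}. Our first hard instance refines an example of \cite{GLR}, a mixture of two Gaussians with unequal variances. The second hides a well in a flat region, as in \cite{Ma,HZ}, with a shape fitted to \eqref{eq:sd}.

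\medskip\noindent\textbf{Notation.}
We write $\norm{x}$ for the Euclidean norm, $B(x,s)$ for a closed ball, $|A|$ for volume, and $s_+=\max\{s,0\}$. A measure and its density share a symbol. The letters $c,C$ denote positive absolute constants that may change between lines. A law $q$ has Poincar\'e constant at most $\lambda$ if $\Var_q(g)\le\lambda\int\norm{\nabla g}^2dq$ for all Lipschitz $g$.

\section{Flattening the Target: Motivation and Assumption}\label{sec:motive}

A query at $x$ returns $(f(x),\nabla f(x))$. We work with the following class.

\begin{assumption}\label{as}
The potential satisfies \eqref{eq:sd} with known constants $L\ge m>0$ and $b>0$, and $\nabla f(0)=0$.
\end{assumption}

Rescaling $x$ changes $m$ but preserves $\kappa$ and $b$, so only $(d,\kappa,b)$ matter. The condition $\nabla f(0)=0$ serves only to locate the target. Without it, our algorithm needs $O(d^3\log(2+\norm{\nabla f(0)}/\sqrt m))$ more queries.

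\medskip\noindent\textbf{Motivating Example.}
Let $\kappa\ge4$ and $b\ge2$, and put $L=1/m=\sqrt\kappa$ and $a=\sqrt{(1-m)b}\ge1$. Take $f(x)=\norm{x}^2/2-g(x_1)$, where $g(0)=0$ and $g'(s)$ is $Ls$ clipped to $[-a,a]$. Assumption~\ref{as} holds because $s^2-2as\ge ms^2-b$.

The first coordinate has a double-well potential $U$. It satisfies $U(s)\ge-1$ for $|s|\le1/a$, and $U(s)=(|s|-a)^2/2-(1-m)^2b/2$ for $|s|\ge a$. Testing with the function $ax_1$ clipped to $[-1,1]$ shows that the Poincar\'e constant of $\nu_*$ is at least
\begin{equation}\label{eq:slow}
\frac1{3\sqrt b}\exp\Big(\frac b2\,(1-\kappa^{-1/2})^2\Big)
\end{equation}
in every dimension.

The diffusion thus pays for the barrier in energy. However, a typical sample already has energy about $d/2$ above the minimum. Raising the energy by $b/2$ multiplies the volume of the sublevel set by only about $(1+b/d)^{d/2}$. A chain that spends comparable time at every energy level should pay this volume ratio instead. The difficulty is that a general $f$ can also have plateaus and narrow wells, across which the volume grows much faster.

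\medskip
In the analysis of the algorithm we normalize $\min f=0$. The algorithm does not use this normalization.

\medskip\noindent\textbf{First phase.}
For a target accuracy $\epsilon\in(0,1)$, define
\begin{gather*}
\Delta=\tfrac b2\log(1+\kappa),\qquad h_0=b+d\log(4\kappa)+2\log(4/\epsilon),\\
h_1=10d(h_0+\Delta),\qquad M=\big\lceil 2\big(1+h_1+d\log(4d^2)\big)\big\rceil .
\end{gather*}

\begin{lemma}\label{lem:round}
We have $\nu_*(f\le h_0)\ge1-\epsilon/4$. With $O(d^3\log(2\kappa))$ queries, one can find affine coordinates in which
\[
\{f\le h_0\}\subset\cC:=B(0,4d^2)\qquad\text{and}\qquad f\le h_1\ \text{ on }[-1,1]^d .
\]
\end{lemma}

\noindent\textbf{Second phase.}
We now use the coordinates of Lemma~\ref{lem:round}. For $u\in\R\cup\{\infty\}$, let
\[
Z(u)=\int_\cC e^{-(f-u)_+}dx,\qquad \pi_u=\frac{e^{-(f-u)_+}}{Z(u)}\mathbf 1_\cC .
\]
Then $\pi_\infty$ is uniform on $\cC$, and for $u\le0$ the law $\pi_u$ is $\nu_*$ conditioned on $\cC$. The soft cutoff gives $Z(u+s)\le e^sZ(u)$ for $s\ge0$. This spares the algorithm from searching for tiny wells that carry no mass.

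A single $\pi_u$ may have a very large Poincar\'e constant, but a mixture over $u$ behaves better. For suitable absolute constants $c,C,t_0$, define $E=\min\{E_1,E_2\}$, where
\begin{equation}\label{eq:E}
\begin{aligned}
E_1&=\min\Big\{\frac b2-cb\big(\min\{t,1\}+\kappa^{-1/2}\big),\ \frac b8\log(1+\kappa)\Big\},\\
E_2&=d\log\min\Big\{\Big(1+C\frac{\log\log t}{\log t}\Big)\Lambda,\ 400\sqrt{\kappa\Lambda}\Big\}\quad\text{if }t\ge t_0,
\end{aligned}
\end{equation}
and $E_2=\infty$ if $t<t_0$. The next lemma is the central estimate of the paper.

\begin{lemma}\label{lem:PI}
Let $\infty=u_0>u_1>\dots>u_j$ satisfy $Z(u_{i+1})\ge Z(u_i)/4$. Let $q=\sum_{i=0}^jp_i\pi_{u_i}$ be a mixture with all weights $p_i\ge p>0$. Then $q$ has Poincar\'e constant at most $Cd^4M^4e^E/p$.
\end{lemma}

In the new coordinates $f$ can still have very steep walls. We therefore need a walk whose step size does not depend on the smoothness. Let $W$ have density $\varphi(w)=\prod_i\cos^2(\pi w_i/2)$ on $[-1,1]^d$, and put
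\[
\eta=\frac1{5h_1},\qquad T_Wx=(1-\eta)x+\eta W,\qquad J=(1-\eta)^d .
\]
From the state $x$, the walk draws a fresh $W$ and does one of three things:
\begin{itemize}
\item with probability $1/2$, it stays at $x$;
\item with probability $1/4$, it proposes $y=T_Wx$ and accepts with probability $\min\{1,Jq(y)/q(x)\}$;
\item with probability $1/4$, it proposes $y=T_W^{-1}x$ and accepts with probability $\min\{1,q(y)/(Jq(x))\}$.
\end{itemize}

\begin{lemma}\label{lem:gap}
Let $q$ be a finite mixture of the laws $\pi_u$. The walk is reversible for $q$. If $q$ has Poincar\'e constant at most $\lambda$, its spectral gap is at least $c\eta^2/(1+\lambda)$.
\end{lemma}

\begin{proof}
For fixed $W$, the flow from $x$ to $T_Wx$ and the reverse flow both equal $\frac14\min\{q(x),Jq(T_Wx)\}\,dx$. This gives reversibility.

For $x\in\cC$ we have $T_Wx\in\cC$. Lemma~\ref{lem:seg}(c) gives $f(T_Wx)\le f(x)+4h_1\eta/(1-\eta)\le f(x)+1$, so $q(T_Wx)\ge q(x)/e$. Also $J\ge4/5$. Hence the Dirichlet form of the walk is at least $\mathcal E(g)/14$, where
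\[
\mathcal E(g)=\int\E\big[(g(T_Wx)-g(x))^2\big]\,q(x)\,dx .
\]
For bounded measurable $g$, the function $\bar g(x)=\E g(T_Wx)$ is $C^1$, and $\int(g-\bar g)^2dq\le\mathcal E(g)$. The vector $\nabla\log\varphi(W)$ has mean zero and covariance $\pi^2I$, and
\[
\nabla\bar g(x)=-\frac{1-\eta}{\eta}\,\E\big[(g(T_Wx)-g(x))\nabla\log\varphi(W)\big].
\]
By Cauchy--Schwarz, $\int\norm{\nabla\bar g}^2dq\le\pi^2\eta^{-2}\mathcal E(g)$. Applying the Poincar\'e inequality to $\bar g$ gives $\Var_q(g)\le2(1+\lambda\pi^2\eta^{-2})\mathcal E(g)$.
\end{proof}

\section{Main Results}\label{sec:main}

The algorithm starts from $u_0=\infty$. It uses samples from the current mixture to choose a level $u_{j+1}$ with $Z(u_{j+1})\approx Z(u_j)/2$, and adds this level to the mixture. After $M$ stages, the last component is the target conditioned on $\cC$.

\begin{theorem}\label{thm:upper}
Let $\alpha\ge2$ and $\epsilon\in(0,1)$, and let $E$ be as in \eqref{eq:E}. There is an algorithm that, for every $f$ satisfying Assumption~\ref{as}, outputs a sample whose law $\rho$ satisfies $R_\alpha(\rho|\nu_*)\le\epsilon$. On every run it makes at most
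\[
e^{E}\,\big(d+b+\alpha+\log(\kappa/\epsilon)\big)^{C}
\]
queries. For $\alpha=2$ this gives $\chi^2(\rho|\nu_*)\le2\epsilon$.
\end{theorem}

\subsection{Lower bounds for all algorithms}

Let $Q=Q(d,\kappa,b)$ be the least $N$ such that some randomized algorithm with at most $N$ adaptive queries has total variation error at most $1/10$ for every $f$ satisfying Assumption~\ref{as}. By Pinsker's inequality, $R_2\le1/50$ implies this accuracy.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] For all $d,\kappa,b$,
\[
\log(Q+1)\ge\frac b2-C\Big(\frac{b^2}d+\frac b{\sqrt\kappa}+1\Big).
\]
\item[(b)] For every $\delta\in(0,1)$ there is $C_\delta$ such that, in every dimension, if $t\ge C_\delta$ and $\kappa\ge C_\delta$ then
\[
Q+1\ge\frac25\min\Big\{(1-\delta)\Lambda,\ \frac{\sqrt{\kappa\Lambda}}{C_\delta}\Big\}^d .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
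There is an absolute constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$, the following estimates hold up to an additive error $O(\log(2+d+b+\log\kappa))$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c}
\textsc{Regime}&$\log(Q+1)$\\\hline
all $b,d$&$\Theta\big(d\log(1+b/d)\big)$\\
$b\le d$&$b/2-\Theta\big(b^2/d+b/\sqrt\kappa\big)$\\
$b\ge d$&$d\log\min\{\Lambda,\sqrt{\kappa\Lambda}\}+O(d)$\\
$t\to\infty$ and $\kappa/\Lambda\to\infty$&$d\log\Lambda+o(d)$
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
The last three rows, and the upper bound in the first, follow directly from the two theorems. For the lower bound in the first row, use Theorem~\ref{thm:lower}(a) for small $t$ and Theorem~\ref{thm:lower}(b) for large $t$. In between, use that $Q$ is nondecreasing in $b$.
\end{proof}

This has two consequences. First, let $d\to\infty$ with $\kappa_0\le\kappa\le\exp(d^{O(1)})$. Then polynomially many queries suffice if and only if $b=O(\log d)$.

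Second, let $\kappa\to\infty$ with $\log(d+\log\kappa)=o(b)$. If $b=o(d)$, then $\log Q$ is asymptotic to the logarithm of the relaxation time \eqref{eq:slow}. If $b\ge\tau d$ for a fixed $\tau>0$, then $Q$ is smaller than \eqref{eq:slow} by a factor $e^{\Omega(b)}$.

\section{Examples}\label{sec:examples}

\subsection{Strong convexity at large distances}

Consider $L$-smooth potentials with $\nabla f(0)=0$ and
\[
\ip{x-y,\nabla f(x)-\nabla f(y)}\ge m\norm{x-y}^2\qquad\text{whenever }\norm{x-y}\ge R .
\]
The Langevin bounds of \cite{CCA} for this class are exponential in $LR^2$.

Such potentials satisfy \eqref{eq:sd} with $b=2LR^2$. Conversely, if $L/m\ge2\kappa_0$, the class contains every potential that satisfies Assumption~\ref{as} with smoothness $L$, modulus $L/\kappa_0$ and defect $LR^2/(2\kappa_0)$. By Corollary~\ref{cor}, its query complexity is
\[
\exp\Theta\big(d\log(1+LR^2/d)\big),
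\]
up to a factor polynomial in $d$, $LR^2$ and $\log(L/m)$.

\subsection{Gaussian mixtures with unknown covariance}

Let $\nu_*=\mathcal N(0,\Sigma)*\mu$, where $\mu$ is any law supported in $\{a:\norm{\Sigma^{-1/2}a}\le R\}$. Then $\nabla f(x)=\Sigma^{-1}(x-\E[a\,|\,x])$. With $s=\norm{\Sigma^{-1/2}(x-y)}$,
\[
\ip{x-y,\nabla f(x)-\nabla f(y)}\ge s^2-2Rs\ge\frac{s^2}{1+R^2}-(1+R^2).
\]
So $b=1+R^2$ for every $\Sigma$, and $\kappa$ is at most $(1+R^2)^2$ times the condition number of $\Sigma$. To apply Theorem~\ref{thm:upper}, one needs only $R$ and bounds on the spectrum of $\Sigma$. The cost is polylogarithmic in the ratio of those bounds.

\section{Conclusion}\label{sec:con}

Under strong dissipativity, the exponential cost of sampling is governed by the defect and the dimension, and a flat-histogram walk attains it. The following questions are not settled here.

\begin{itemize}
\item For a fixed ratio $b/d$, we determine the exponent only up to a constant factor. The gap closes as the ratio tends to $0$ or $\infty$ and $\kappa$ grows.
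\item For fixed $\kappa$ and $b=o(d)$, the coefficient of $b$ is $1/2-\Theta(\kappa^{-1/2})$. We do not know its exact value, or whether the Langevin diffusion attains it.
\item The polynomial factor in Theorem~\ref{thm:upper} is not optimized. It dominates when $b$ or $d$ is small.
\end{itemize}

\appendix

\section{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:round} and work in its coordinates. Let $\cG=\cC\cap\{f\le f(0)+h_1\}$. This set contains $[-1,1]^d$ and $\{f\le h_0\}$, and $f\le2h_1$ on it. Write $\nu_\cG$ for $\nu_*$ conditioned on $\cG$. Define $\delta,p,n,n'$ by
\begin{gather*}
\log(1/\delta)=C\big(\alpha M+\log(1/\epsilon)\big)^2,\qquad p=e^{-2}/(M+1),\\
n=\lceil CM^2\log(M/\delta)\rceil,\qquad n'=\lceil2p^{-1}\log((Mn+1)/\delta)\rceil .
\end{gather*}

\emph{The algorithm.} Given levels $\infty=u_0>\dots>u_j$, let
\[
q_j\propto F_j=\mathbf 1_\cC\sum_{i=0}^j2^ie^{-(f-u_i)_+}.
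\]
A \emph{trial} at stage $j$ runs the walk for $q_j$ for $N$ steps, starting from a fresh uniform point of $\cC$. The number $N$ is fixed below. The trial accepts the endpoint $x$ with probability $2^je^{-(f(x)-u_j)_+}/F_j(x)$. At stage $M$ it also requires $x\in\cG$. A \emph{draw} is the first accepted point among $n'$ independent trials. If some draw accepts no point, the algorithm stops and outputs a uniform point of $[-1,1]^d$.

At a stage $j<M$, take $n$ draws $X_1,\dots,X_n$ and form
\[
\psi(u)=\frac1n\sum_{k=1}^n\exp\big((f(X_k)-u_j)_+-(f(X_k)-u)_+\big),\qquad u<u_j .
\]
Each summand is continuous and nondecreasing in $u$, with limits $0$ and $1$. Choose $u_{j+1}$ with $\psi(u_{j+1})=1/2$. At stage $M$, output one draw.

\emph{Total variation error.} First consider the ideal algorithm, in which trial endpoints have law exactly $q_j$ and the number of trials is unlimited. Its draws at a stage $j<M$ have law $\pi_{u_j}$, so $\E\psi(u)=Z(u)/Z(u_j)$. Call the stage \emph{good} if
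\[
\tfrac12e^{-1/M}\le Z(u_{j+1})/Z(u_j)\le\tfrac12e^{1/M}.
\]
Apply Hoeffding's inequality at two levels where $\E\psi$ equals the two endpoints of this interval. By monotonicity of $\psi$, each stage is good with probability at least $1-\delta/M$.

While all stages are good, $2^iZ(u_i)/|\cC|\in[1/e,e]$. Thus $q_j$ satisfies the hypotheses of Lemma~\ref{lem:PI} with our value of $p$, and each trial accepts with probability at least $p/2$. At the last stage, since $|\cC|\le(8d^2)^d$,
\[
Z(u_M)\le e\,2^{-M}|\cC|<2^de^{-h_1}\le Z(0).
\]
Hence $u_M<0$, and the ideal output has law $\nu_\cG$.

After good stages the uniform law is at most $q_j/p$. By Lemmas~\ref{lem:PI} and~\ref{lem:gap}, a trial endpoint is therefore within $\delta/((Mn+1)n')$ of $q_j$ in total variation when
\[
N=\big\lceil Cd^4M^7e^E\log(Mnn'/\delta)\big\rceil .
\]
Couple the real and ideal algorithms trial by trial. A bad stage, an exhausted draw, and a coupling failure each contribute probability at most $\delta$. So the output law $\rho$ is within $3\delta$ of $\nu_\cG$ in total variation. The second phase uses $O(Mnn'N)$ queries, which has the stated form.

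\emph{R\'enyi error.} For any choice of levels, good or not, $1\le F_M\le2^{M+1}$ on $\cC$. The uniform law is then at most $2^{M+1}q_M$, and the walk preserves this bound. A last-stage endpoint therefore has density at most $4^{M+1}/|\cC|$.

It follows that $\rho$ is supported in $\cG$, with density at most $n'4^{M+1}/|\cC|+2^{-d}$. On $\cG$ we have $\nu_\cG\ge e^{-2h_1}/|\cC|$. So $\rho\le A\nu_\cG$ with $A=e^{C'M}\log(1/\delta)$, where $C'$ does not depend on the constant in the definition of $\delta$. Taking that constant large,
\[
\int(\rho/\nu_\cG)^\alpha d\nu_\cG
\le1+\alpha A^{\alpha-1}\int(\rho/\nu_\cG-1)_+\,d\nu_\cG
\le1+3\alpha A^{\alpha-1}\delta\le1+\epsilon/2 .
\]
Finally, $R_\alpha(\rho|\nu_*)=R_\alpha(\rho|\nu_\cG)-\log\nu_*(\cG)\le\epsilon$.
\end{proof}

\subsection{Proofs for the lower bounds}

\begin{lemma}\label{lem:hide}
Let $f_0$ be a fixed potential. Let $f_z$ be a random potential that satisfies Assumption~\ref{as} and equals $f_0$ outside a closed set $S_z$. Suppose that $\int_{S_z}e^{-f_z}\ge\int e^{-f_0}$ for every $z$, and that $\mathbb P_z(x\in S_z)\le\omega$ for every $x$. Then $Q+1\ge2/(5\omega)$.
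\end{lemma}

\begin{proof}
Run an algorithm with $Q$ queries on $f_0$. Its queries and output are independent of $z$, so all of them avoid $S_z$ with probability at least $1-(Q+1)\omega$. On this event, the run on $f_z$ with the same random seed is identical. The target of $f_z$ gives $S_z$ mass at least $1/2$, so an accurate algorithm outputs a point of $S_z$ with probability at least $2/5$.
\end{proof}

Both constructions have the form $f_z=f_0-G\circ\gamma$. Here $\gamma\ge0$ is convex and smooth away from its zero at $z$, and $G$ is nonincreasing with $G'(0)=0$. Label two points so that $\gamma(x)\le\gamma(y)$. Convexity gives $\ip{x-y,\nabla\gamma(y)}\le0$, and hence
\begin{equation}\label{eq:onesided}
\ip{x-y,\nabla f_z(x)-\nabla f_z(y)}\ge\ip{x-y,\nabla f_0(x)-\nabla f_0(y)}+G'(\gamma(x))\ip{y-x,\nabla\gamma(x)} .
\end{equation}
The last term is read as zero at $x=z$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
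We may assume $t\le1/4$, $d\ge4$ and $\kappa\ge4$, since otherwise the bound is vacuous for large $C$. Put
\[
L=1/m=\sqrt\kappa,\qquad a=2(1-m)t\le\tfrac12,\qquad s_0=\sqrt{2d/a},\qquad s_1=(1+am)s_0 .
\]
Let $f_0(x)=\norm{x}^2/2$ and $\gamma(x)=\norm{x-z}$. Define $G$ by $G(s_1)=0$ and $-G'(s)=\min\{as,\,L(s_1-s)_+\}$. The two branches meet at $s_0$. Take $S_z=B(z,s_1)$, with $z$ uniform on the sphere
\[
\norm{z}^2=(1+a)(s_0^2-d-2/a)=(1+a)\Big(1-\frac a2-\frac1d\Big)s_0^2 .
\]
Then
\begin{equation}\label{eq:angle}
(d-1)\log\frac{\norm z}{s_1}\ge\frac{d-1}2\Big(\frac a2-2am-Ca^2-\frac Cd\Big)\ge\frac b2-C(bt+bm+1).
\end{equation}
If $\norm z\le s_1$, this shows that the claim is vacuous. So assume $\norm z>s_1$, which gives $\nabla f_z(0)=0$.

The Hessian of $f_z$ has eigenvalues in $[1-L,1+a]$ almost everywhere, so $\nabla f_z$ is $L$-Lipschitz. Also $|G'|\le as_0=2\sqrt{(1-m)b}$. With $s=\norm{x-y}$, the right side of \eqref{eq:onesided} is at least $s^2-2s\sqrt{(1-m)b}\ge ms^2-b$. Thus Assumption~\ref{as} holds.

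Since $G(s)\ge a(s_0^2-s^2)/2$, a Gaussian integral gives
\[
\frac{\int e^{-f_z}}{\int e^{-f_0}}\ge(1+a)^{-d/2}\exp\Big(\frac{as_0^2}2-\frac{a\norm z^2}{2(1+a)}\Big)=(1+a)^{-d/2}e^{ad/2+1}\ge e .
\]
Therefore $\int_{S_z}e^{-f_z}\ge\int e^{-f_0}$.

If $x\in S_z$, the angle between $x$ and $z$ is at most $\arcsin(s_1/\norm z)$. By Lemma~\ref{lem:cap} we can take $\omega=(s_1/\norm z)^{d-1}$. Lemma~\ref{lem:hide} and \eqref{eq:angle} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
It suffices to treat $\delta\le1/10$ and to obtain $1-5\delta$ in place of $1-\delta$. Let $B=B(0,1)$, and put
\[
m=\frac{\delta b}{16},\qquad h=\frac b\Lambda=d\log(1+t),\qquad
\theta=\max\Big\{\frac1{(1-3\delta)\Lambda},\frac{10}{\delta^2\sqrt{\kappa\Lambda}}\Big\},\qquad a=\frac h{(1-2\delta)\theta}.
\]
Then $a\le(1-\delta)b$. For large $C_\delta$ we also have $\theta\le\delta$, $\kappa\ge16/\delta^4$ and $\delta\log(1+t)\ge e^{3/2}$.

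Let $z$ be uniform in $B(0,1-\delta)$. Define
\begin{gather*}
f_0(x)=\frac b{2\delta^3}\dist(x,B)^2,\qquad \gamma(x)=\inf\{s>0:x\in z+s(B-z)\},\\
G(\theta)=0,\qquad -G'(s)=a\min\Big\{1,\frac s{\delta\theta},\frac{(\theta-s)_+}{\delta\theta}\Big\}.
\end{gather*}
The well is supported in $S_z=\{\gamma\le\theta\}=B((1-\theta)z,\theta)\subset B$. We condition $z$ on $0\notin S_z$, so that $\nabla f_z(0)=0$.

\emph{Smoothness.} The gauge $\gamma$ is convex and $1/\delta$-Lipschitz. With $v=x-z$,
\[
\gamma(x)=\frac{\ip{z,v}+\sqrt{\ip{z,v}^2+(1-\norm z^2)\norm v^2}}{1-\norm z^2}.
\]
The square root equals $\norm{Av}$ for a matrix $A$ of operator norm at most $1$, and $\gamma\le2\norm{Av}/\delta$. Hence $\norm{\nabla^2\gamma}\le1/(\delta\norm{Av})\le2/(\delta^2\gamma)$. Almost everywhere,
\[
\norm{\nabla^2(G\circ\gamma)}\le\frac{3a}{\delta^3\theta}\le\frac{4h}{\delta^3\theta^2}\le\kappa m .
\]
Also $\norm{\nabla^2f_0}\le b/\delta^3\le\kappa m$. The first Hessian vanishes outside $B$ and the second inside $B$, so $\nabla f_z$ is $\kappa m$-Lipschitz.

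\emph{Strong dissipativity.} We use \eqref{eq:onesided}. If $x\notin S_z$, its last term vanishes. With $s=\norm{x-y}$, the remaining term is at least $b\delta^{-3}s(s-2)_+\ge ms^2-b$.

If $x\in S_z$, put $s=\dist(y,B)$ instead. Then $\norm{x-y}\le2+s$ and $\ip{y-x,\nabla\gamma(x)}\le\gamma(y)\le1+s/\delta$. Using $s/\delta\le\delta/2+s^2/(2\delta^3)$, the right side of \eqref{eq:onesided} is at least
\[
\frac{bs^2}{\delta^3}-(1-\delta)b-\frac{bs}\delta\ \ge\ \frac{bs^2}{2\delta^3}+\frac{\delta b}2-b\ \ge\ m(2+s)^2-b .
\]

\emph{Mass.} Since $f_0(x)\ge d(\norm x-3/2)$, we have $\int e^{-f_0}\le e^{3d/2}|B|$. On $\{\gamma\le\delta\theta\}$ we have $f_z\le-h$. Therefore
\[
\int_{S_z}e^{-f_z}\ge\big((1+t)\delta\theta\big)^d|B|\ge\big(\delta\log(1+t)\big)^d|B|\ge\int e^{-f_0}.
\]

\emph{Detection.} The center $(1-\theta)z$ of $S_z$ is uniform in a ball of radius at least $(1-\delta)(1-\theta)$, with $B(0,\theta)$ removed. This region has volume at least $((1-\delta)(1-\theta)-\theta)^d|B|$. Enlarging $C_\delta$ so that $\theta\le\delta/3$, the volume is at least $(1-\delta)^{2d}|B|$. So Lemma~\ref{lem:hide} applies with $\omega=(\theta/(1-\delta)^2)^d$. Since $(1-\delta)^2(1-3\delta)\ge1-5\delta$, this proves the claim.
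\end{proof}

\section{Main Technical Lemmas}

Here $\min f=0$, and $x_*$ is a minimizer. Unless stated otherwise, we use the original coordinates, scaled so that $m=1$.

\begin{lemma}\label{lem:seg}
Let $x,y\in\R^d$, $\theta\in(0,1)$ and $z_\theta=(1-\theta)x+\theta y$. Put $\beta=\min\{\frac b2(1-\frac1{3\sqrt\kappa}),\frac\Delta4\}$. Then:
\begin{enumerate}
\item[(a)] $f(y)\ge f(x)+\ip{\nabla f(x),y-x}-\Delta$;
\item[(b)] $f(z_\theta)-(1-\theta)f(x)-\theta f(y)\le\min\{b\sqrt{\theta(1-\theta)},\,\beta\}$;
\item[(c)] $f(z_\theta)\le f(x)+\frac\theta{1-\theta}\big(\sqrt b+\sqrt{f(y)}\big)^2$;
\item[(d)] $\sqrt f$ is $\sqrt{\kappa/2}$-Lipschitz, and $\norm{x-x_*}\le\sqrt b+\sqrt{2f(x)}$.
\end{enumerate}
Statements (a)--(c) are unchanged by affine changes of coordinates.
\end{lemma}

\begin{proof}
Let $\phi(s)=f(z_s)$ and $\ell=\norm{x-y}>0$. For $s<s'$, \eqref{eq:sd} gives
\[
\phi'(s)-\phi'(s')\le k(s'-s),\qquad k(\sigma)=\min\{b/\sigma-\ell^2\sigma,\ \kappa\ell^2\sigma\}.
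\]
A direct computation gives $\int_0^\infty k_+=\Delta$.

(a) Integrate $\phi'(s)\ge\phi'(0)-k(s)$ over $[0,1]$.

(b) Let $\xi,\xi'$ be uniform on $[0,1]$, coupled in any way. The left side equals
\[
\theta(1-\theta)\,\E\big[\phi'(\theta\xi)-\phi'(\theta+(1-\theta)\xi')\big]
\le\theta(1-\theta)\,\E\,k\big(\theta(1-\xi)+(1-\theta)\xi'\big).
\]
The coupling $\xi'=1-\xi$ makes the argument of $k$ equal to $1-\xi$, and gives the bound $\Delta/4$.

The coupling $\xi'=\xi$ makes it $\sigma(\xi)=\theta(1-\xi)+(1-\theta)\xi$. Put $w=\sqrt{\theta(1-\theta)}$. Then $\int_0^1\sigma^{-1}\le(\int_0^1\sigma^{-2})^{1/2}=1/w$, which gives the bound $bw$.

Finally, let $\tau=1/(3\sqrt\kappa)$. Take $\xi'=\xi$ on $[\tau,1-\tau]$ and $\xi'=1-\xi$ elsewhere. Since $\sigma(\xi)+\sigma(1-\xi)=1$, the middle interval contributes at most $b/w-4b\tau-\ell^2(1-2\tau)/2$ to $\E k$. The two end intervals contribute at most $2b\tau$ and $\kappa\ell^2\tau^2/2$. As $\kappa\tau^2\le1-2\tau$, the left side of (b) is at most $b(w-2\tau w^2)\le\frac b2(1-\tau)$.

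(c) For $\tau\in(0,1)$, average $\phi'(0)\le\phi'(s)+b/s$ over $s\in[\tau,1]$. Since $\phi\ge0$, we get $\phi'(0)\le f(y)/(1-\tau)+b/\tau$. Optimizing in $\tau$ gives $\phi'(0)\le(\sqrt b+\sqrt{f(y)})^2$. Replacing $x$ by $z_s$ gives the same bound for $(1-s)\phi'(s)$. Now integrate over $[0,\theta]$.

(d) The first claim follows from $\norm{\nabla f}^2\le2\kappa f$. For the second, the radial derivative of $f$ at distance $s\ge\sqrt b$ from $x_*$ is at least $s-b/s\ge s-\sqrt b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
By Lemma~\ref{lem:seg}(d), $\norm{x-x_*}^2/4-b/2\le f(x)\le\kappa\norm{x-x_*}^2/2$. Hence
\[
\nu_*(f>h_0)\le e^{-h_0/2}\,\frac{\int e^{-f/2}}{\int e^{-f}}\le e^{-h_0/2+b/4}(4\kappa)^{d/2}\le\epsilon/4 .
\]
Since $\norm{x_*}\le\sqrt b+\norm{\nabla f(0)}=\sqrt b$, the set $\{f\le h_0\}$ lies in $B(0,4\sqrt{h_0})$. It also contains a ball of radius $\sqrt{2h_0/\kappa}$.

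We maintain an ellipsoid containing $\{f\le h_0\}$, starting from $B(0,4\sqrt{h_0})$. In coordinates where the ellipsoid is the unit ball, query the $2d$ points $\pm e_i/(4d)$. Suppose one of them has $\norm{\nabla f(x)}\ge4d(h_0+\Delta)$. By Lemma~\ref{lem:seg}(a), every $y$ with $f(y)\le h_0$ satisfies $\ip{\nabla f(x),y}\le\norm{\nabla f(x)}/(2d)$. Lemma~\ref{lem:cut} then gives a smaller ellipsoid. By volume, this happens $O(d^2\log(2\kappa))$ times.

Otherwise, Lemma~\ref{lem:seg}(a) with $y=x_*$ gives $f\le8d(h_0+\Delta)+\Delta$ at all $2d$ points. For $x$ in their convex hull, average the same inequality over the vertices $y$. This gives $f(x)\le8d(h_0+\Delta)+2\Delta\le h_1$. The hull contains the cube of half-side $1/(4d^2)$, so it remains to rescale by $4d^2$.
\end{proof}

We turn to the geometry of sublevel sets. For $u\ge0$, define
\[
K(u)=\cC\cap\{f\le u\},\qquad r(u)=\max_{s\ge0}\big(e^{-s}|K(u+s)|\big)^{1/d}.
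\]
The maximum exists because $|K(\cdot)|$ is bounded and upper semicontinuous. The function $r$ is positive and satisfies $r(u)\le r(u+s)\le e^{s/d}r(u)$ for $s\ge0$.

Call a level $u$ \emph{tight} if $r(u)^d=|K(u)|$. Let $u^\sharp=u+s$ for a maximizing $s$. Then $u^\sharp$ is tight, and $r(u^\sharp)=e^{(u^\sharp-u)/d}r(u)$.

For $u>0$ and $\theta=u/(u+2b+2h)$, Lemma~\ref{lem:seg}(c) gives $x_*+\theta(K(h)-x_*)\subset K(u)$. Comparing volumes and using $se^{-s/d}\le d$, we obtain
\begin{equation}\label{eq:growth}
r(h)\le\Big(1+\frac{2(b+h+d)}u\Big)r(u)\qquad(h\ge0,\ u>0).
\end{equation}

The next lemma joins each sublevel set to a higher one, so that the intermediate sets fill a controlled fraction of the levels they reach. Its statement is affine invariant.

\begin{lemma}\label{lem:key}
For every $v\ge0$ there is a tight level $v'\ge v$ with the following property. For every $\theta\in(0,1)$ there is $w\ge v$ such that
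\[
(1-\theta)K(v)+\theta K(v')\subset K(w)
\qquad\text{and}\qquad
\Gamma:=\frac{r(w)}{(1-\theta)r(v)+\theta r(v')}\le e^{E/d}.
\]
\end{lemma}

\begin{proof}
Call $w\ge v$ \emph{admissible} if the inclusion holds. We give several choices of $v'$, and the lemma follows by taking the best.

\emph{Step 1: the bound $E_1$.} For $u\ge v$, put $D(u)=u-v-d\log(r(u)/r(v))$. This function is nondecreasing, with $D(v)=0$ and $D(u^\sharp)=D(u)$. For $w=(1-\theta)v+\theta v'+s$ and $\sigma=\log(r(v')/r(v))$, we have the identity
\begin{equation}\label{eq:ident}
d\log\Gamma=s-D(w)+\theta D(v')-d\,I_\theta(\sigma),\qquad I_\theta(\sigma)=\log(1-\theta+\theta e^\sigma)-\theta\sigma\ge0 .
\end{equation}
By Lemma~\ref{lem:seg}(b), $w$ is admissible when $s$ is $\beta$, $b/2$ or $b\sqrt{\theta(1-\theta)}$.

Take $v'=v^\sharp$, and put $D_0=D(v+b/2)$. Then \eqref{eq:ident} gives $d\log\Gamma\le\beta$ with $s=\beta$, and $d\log\Gamma\le b/2-D_0$ with $s=b/2$.

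Suppose that $D_0<c_1b\min\{t,1\}$, where $c_1\le1/4$ is a small constant. Then take instead $v'=(v+b/2)^\sharp$ and $s=b\sqrt{\theta(1-\theta)}$. We have $D(v')=D_0$ and $\sigma\ge t/4$. If $\theta\notin[\frac14,\frac34]$, then $s\le0.44b$. If $\theta\in[\frac14,\frac34]$, then $I_\theta$ is convex, $I_\theta(0)=I_\theta'(0)=0$, and $I_\theta''\ge c$ on $[0,1]$. So $d\,I_\theta(\sigma)\ge c_2b\min\{t,1\}$ for an absolute constant $c_2$.

With $c_1=\frac12\min\{0.06,c_2\}$, one of these two choices of $v'$ always gives $d\log\Gamma\le b/2-c_1b\min\{t,1\}$. The minimum of this bound and $\beta$ is at most $E_1$.

\emph{Step 2: preparation for large $t$.} Let $t\ge t_0$, and fix $H$ with $dt^{3/4}\le H\le b$. If $u\ge H$ and $u^\sharp=(1+y)u$, then \eqref{eq:growth} gives
\[
1+yt^{3/4}\le e^{yu/d}=r(u^\sharp)/r(u)\le3+4t^{1/4}+2y .
\]
For large $t_0$ this forces $y\le1$. We choose $v'=(\max\{v,H\})^\sharp$, so that $H\le v'\le2\max\{v,H\}$.

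The level $w=v'+b/2$ is admissible, and \eqref{eq:growth} gives $r(w)\le(8b/H)r(v')$. With this $w$,
\begin{equation}\label{eq:crude}
\Gamma\le\frac{8b}H\min\Big\{\frac1\theta,\ \frac{r(v')}{r(v)}\Big\}.
\end{equation}
If $v\ge H/2$, then $v'\le4v$, and \eqref{eq:growth} gives $r(v')/r(v)\le17b/H$. Hence $\Gamma\le136(b/H)^2$, which suffices for both choices of $H$ below. From now on $v<H/2$, so $v'\le2H$.

\emph{Step 3: the bound by $\Lambda$.} Take $H=dt^{3/4}$. For $\theta\ge t^{-1/2}$, \eqref{eq:crude} gives $\Gamma\le8t^{3/4}\le\Lambda$. For $\theta<t^{-1/2}$, Lemma~\ref{lem:seg}(c) shows that $w=v+\theta\tilde b$ is admissible, where
\[
\tilde b=\frac{(\sqrt b+\sqrt{2H})^2}{1-t^{-1/2}}=b\big(1+O(t^{-1/8})\big).
\]
Here $w\le H/2+2d\sqrt t\le v'$. So $r(w)\le\min\{e^{\theta\tilde b/d}r(v),\,r(v')\}$, and
\[
\Gamma\le\min\Big\{\frac{e^{\theta\tilde b/d}}{1-\theta},\ \frac1\theta\Big\}.
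\]
If $\theta\tilde b/d\le\log\Lambda$, the first term is at most $\Lambda/(1-t^{-1/2})$. Otherwise the second is at most $\tilde b/(d\log\Lambda)$. Both bounds are at most $(1+C\log\log t/\log t)\Lambda$.

\emph{Step 4: the bound by $\sqrt{\kappa\Lambda}$.} Take $H=b$. By Lemma~\ref{lem:seg}(d), $K(v')$ has diameter at most $6\sqrt b$. Hence, for $x,y\in K(v')$,
\begin{equation}\label{eq:root}
\sqrt{f(z_\theta)}\le\sqrt{f(x)}+5\theta\sqrt{\kappa b}.
\end{equation}
Put $h=d\log(1+t)$ and $\theta_0=1/(50\sqrt{\kappa\Lambda})$, so that $5\theta_0\sqrt{\kappa b}=\sqrt h/10$. There are three cases.
\begin{itemize}
\item If $\theta\ge\theta_0$, then \eqref{eq:crude} gives $\Gamma\le8/\theta_0=400\sqrt{\kappa\Lambda}$.
\item If $v\ge h$, then \eqref{eq:root} gives $x_*+\theta_0(K(v')-x_*)\subset K(v)$. Since $v'$ is tight, $r(v')/r(v)\le1/\theta_0$, and \eqref{eq:crude} gives the same bound.
\item If $v<h$ and $\theta<\theta_0$, then $w=v+h/4$ is admissible by \eqref{eq:root}. So $\Gamma\le2(1+t)^{1/4}\le\sqrt\Lambda$.\qedhere
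\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:PI}]
We use the coordinates of Lemma~\ref{lem:round}. Replace each $u_i$ by its projection onto $[0,\max_\cC f]$. This changes no $\pi_{u_i}$, and preserves $Z(u_{i+1})\ge Z(u_i)/4$.

\emph{Comparison with uniform laws.} For $u\ge0$ we have $r(u)^d\ge e^{-h_1}2^d\ge e^{-M}|\cC|$. Hence $e^{-s}r(u+s)^d\le r(u)^d\min\{1,e^{M-s}\}$. From $e^{-(f-u)_+}=\int_0^\infty e^{-s}\mathbf 1_{\{f\le u+s\}}ds$ we get
\begin{equation}\label{eq:Zr}
r(u)^d\le Z(u)\le\int_0^\infty e^{-s}r(u+s)^d\,ds\le(1+M)\,r(u)^d .
\end{equation}
For $w\ge u_j$, some index $i$ satisfies $K(u_i)\supset K(w)$ and $Z(u_i)\le4Z(w)$. Therefore
\begin{equation}\label{eq:qlow}
q\ge\frac p{4(1+M)\,r(w)^d}\quad\text{on }K(w),\qquad w\ge u_j .
\end{equation}

Now let $q(A)>0$. For some $u=u_i$,
\[
q(A)\le\pi_u(A)=\frac1{Z(u)}\int_0^\infty e^{-s}|A\cap K(u+s)|\,ds .
\]
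By \eqref{eq:Zr}, there is $v_0\ge u_j$ such that $A_0=A\cap K(v_0)$ satisfies
\[
|A_0|\ge a\,r(v_0)^d,\qquad a=\frac{q(A)}{2(1+M)} .
\]

\emph{Transport to the top level.} We construct sets $A_k\subset K(v_k)$ with $|A_k|\ge a\,r(v_k)^d$. Given $v_k$, use continuity of $r$ to choose $v\ge v_k$ with $r(v)^d=\min\{e\,r(v_k)^d,|\cC|\}$. Let $v_{k+1}$ be the tight level that Lemma~\ref{lem:key} assigns to $v$, and put $A_{k+1}=K(v_{k+1})$. After at most $M+1$ steps, $A_k$ has full measure in $\cC$.

Couple the uniform laws on $A_k$ and $A_{k+1}$ by Lemma~\ref{lem:mccann}. For each $\theta$, the point $(1-\theta)X+\theta Y$ lies in the set $K(w)$ of Lemma~\ref{lem:key}. By that lemma and \eqref{eq:qlow}, its density there is at most
\[
\frac{e}{a\,\big((1-\theta)r(v)+\theta r(v_{k+1})\big)^d}\le\frac{e^{E+1}}{a\,r(w)^d}\le\frac{4(1+M)e^{E+1}}{ap}\,q .
\]
Write $g_S$ for the average of $g$ over a set $S$ with respect to volume. Integrating $\nabla g$ along the segments from $X$ to $Y$, which have length at most $8d^2$, gives
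\[
(g_{A_k}-g_{A_{k+1}})^2\le\frac{Cd^4Me^E}{ap}\int\norm{\nabla g}^2dq .
\]
This holds for smooth $g$, and for Lipschitz $g$ by mollification. Summing over the steps,
\begin{equation}\label{eq:cap}
(g_{A_0}-g_\cC)^2\le\frac{\lambda_0}{q(A)}\int\norm{\nabla g}^2dq,\qquad\lambda_0=\frac{Cd^4M^4e^E}p .
\end{equation}

\emph{Truncation.} Let $g\ge0$ be Lipschitz with $q(g=0)\ge1/2$. For $k\in\mathbb Z$, put $g^{(k)}=\min\{(g-2^k)_+,2^k\}$. Apply \eqref{eq:cap} to $g^{(k)}$, once with $A=\{g\ge2^{k+1}\}$ (if it has positive mass) and once with $A=\{g=0\}$. This yields
\[
4^kq(g\ge2^{k+1})\le4\lambda_0\int\norm{\nabla g^{(k)}}^2dq .
\]
The gradients $\nabla g^{(k)}$ are supported on disjoint sets, up to null sets. Hence
\[
\int g^2dq\le\sum_k4^{k+2}q(g\ge2^{k+1})\le64\lambda_0\int\norm{\nabla g}^2dq .
\]
For a general Lipschitz function, subtract a median and apply this to the positive and negative parts.
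\end{proof}

\section{Useful Lemmas}

\begin{lemma}[{From \cite{McC}}]\label{lem:mccann}
Let $A,A'\subset\R^d$ be bounded Borel sets of positive volume, and let $(X,Y)$ be the optimal quadratic coupling of their uniform laws. For every $\theta\in(0,1)$, the vector $(1-\theta)X+\theta Y$ has a density bounded by $\big((1-\theta)|A|^{1/d}+\theta|A'|^{1/d}\big)^{-d}$.
\end{lemma}

This is McCann's change of variables formula for displacement interpolation, combined with the concavity of $\det^{1/d}$ on positive semidefinite matrices.

\begin{lemma}[{From \cite[Section 3.3]{GLS}}]\label{lem:cut}
For a unit vector $v$, the set $\{y\in B(0,1):\ip{v,y}\le1/(2d)\}$ lies in an explicit ellipsoid of volume at most $e^{-c/d}|B(0,1)|$.
\end{lemma}

\begin{lemma}\label{lem:cap}
For $d\ge2$ and $s\in(0,1)$, a cap of angular radius $\arcsin s$ on the unit sphere of $\R^d$ has normalized measure at most $s^{d-1}$.
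\end{lemma}

\begin{proof}
The measure is proportional to $s^{d-1}\int_0^1v^{d-2}(1-s^2v^2)^{-1/2}dv$. The integral increases with $s$, and the measure equals $1/2$ at $s=1$.
\end{proof}

\end{document}
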